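\documentclass[twocolumn]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbf{u}}
\newcommand{\Obs}{\mathcal{S}}
\newcommand{\tp}{^{\top}}

\begin{document}
\title{Almost Consistency of MINLIP:\\ a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits Pelckmans' almost consistency theorem for the MINLIP estimator of a monotone Wiener system (arXiv:1006.4832). The theorem asserts that, under local Persistency of Excitation (local PE), the estimated and the true impulse response have correlation at least $g(\epsilon)$, where $g$ measures the smoothness of the nonlinearity. As printed, this is false: it fails on three samples of a linear system, and no other estimator can satisfy it either. We prove a corrected theorem in a few lines, by adding up the constraints of the estimator with weights of the right sign. Under the sign condition that the original proof uses tacitly, it gives the stronger and optimal bound $\sqrt{g(\epsilon)}$. Under the original hypotheses alone, it gives a sharp bound in which the geometry of the data appears explicitly.
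\end{abstract}

\section{INTRODUCTION}

A Wiener system is a linear filter followed by a static nonlinearity. Methods for identifying the filter rely on
(i) stochastic properties of the input \cite{billings,greblicki},
(ii) minimization of a prediction error \cite{wigren}, or
(iii) monotonicity of the nonlinearity \cite{zhang,bai}.
The minimal Lipschitz (MINLIP) estimator belongs to the last group. It originates in ranking and survival analysis \cite{vanbelle}, and was brought to Wiener systems by Pelckmans \cite{pelckmans}. The main theorem of that paper is a deterministic accuracy bound for noiseless data.

The closest later work is the convergence analysis in \cite{pdb,dai}. There, Dai and Pelckmans \cite{dai} obtain convergence from a different notion of excitation, `rotational complete inputs', which Gaussian white noise satisfies and binary inputs do not. The idea of replacing local PE by another richness condition is therefore not ours. We have not consulted the full texts of \cite{pdb,dai} or the 2011 journal version of \cite{pelckmans}, and our corrections concern only the arXiv version.

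This work set out to simplify the proof in \cite{pelckmans} while keeping its statement. That cannot be done literally, because the statement is false. We contribute three things instead.
The first is a corrected theorem which needs no additional hypothesis and has a very short proof.
The second is the recovery of the original bound, with a square root to spare, whenever the original argument is valid.
The third is a set of examples showing that a correction is unavoidable and that ours is sharp.

From \cite{pelckmans} we keep two ideas: to use the constraints near the steepest point of the nonlinearity, and to compare the estimate with the true system, which is feasible. The original proof goes on to normalize and orient $d$ differences of regressors, to expand both parameter vectors in this basis, and to manipulate its Gram matrix and a diagonal matrix of slopes. We replace all of this by one weighted sum.

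Section 2 gives the setting, the theorem and its consequences. Section 3 contains the examples and locates the gap in the original proof. Section 4 concludes.

\section{Noiseless Identification of Monotone Wiener Systems}

\subsection{The Model Class}

Throughout, $\|\cdot\|$ is the Euclidean norm.

\begin{Definition}[Monotone FIR Wiener System]
Such a system $(f_0,a_0)$ consists of a nondecreasing function $f_0:\R\to\R$ and a unit vector $a_0\in\R^d$. It maps an input $\{u_t\}_t$ to
\[
y_t=f_0(a_0\tp\U_t),\qquad \U_t=(u_{t-1},\dots,u_{t-d})\tp .
\]
\end{Definition}

Let $\Obs\subseteq\R^d$ be the set of observed regressors, finite or infinite. Write $y(\U)=f_0(a_0\tp\U)$ and $Z=\{a_0\tp\U:\U\in\Obs\}$. We assume that $y$ is not constant on $\Obs$. As noted below, the hypotheses of \cite{pelckmans} imply this.

\subsection{The MINLIP Estimator}

MINLIP seeks the smallest $L$ for which some unit vector $a$ satisfies $y(\U)-y(\U')\le La\tp(\U-\U')$ whenever $y(\U)>y(\U')$. With $w=La$ this reads as follows.

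\begin{Definition}[MINLIP]
Let $K$ be the set of all $w\in\R^d$ such that
\begin{equation}\label{eq.con}
w\tp(\U-\U')\ \ge\ y(\U)-y(\U')
\end{equation}
for all $\U,\U'\in\Obs$ with $y(\U)>y(\U')$. Let $w_T$ be the shortest vector of $K$. The estimates are $\hat L=\|w_T\|$ and $a_T=w_T/\hat L$.
\end{Definition}

The set $K$ is closed and convex, and $0\notin K$. So the estimates exist and are unique as soon as $K$ is nonempty. For finitely many distinct outputs, the constraints between neighbors in the sorted list imply the others, which gives the quadratic program of \cite{pelckmans}.

\subsection{Almost Consistency}

The two hypotheses of \cite{pelckmans} are the following.

\begin{Definition}[$(L_0,g)$-Lipschitz]\label{def.lip}
Let $L_0>0$, and let $g:[0,\infty)\to(0,1]$ be nonincreasing with $g(0)=1$. The function $f_0$ is $(L_0,g)$-Lipschitz on $Z$ if there is a $z_*\in Z$ such that
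\begin{itemize}
\item[(A)] $f_0(z)-f_0(z')\le L_0(z-z')$ for all $z\ge z'$ in $Z$;
\item[(B)] equality holds in (A) for a pair containing $z_*$;
\item[(C)] for all $z\in Z$,
\[
|f_0(z)-f_0(z_*)|\ge g(|z-z_*|)\,L_0\,|z-z_*| .
\]
\end{itemize}
\end{Definition}

\begin{Definition}[$\epsilon$-Local PE]\label{def.pe}
The set $\Obs$ is $\epsilon$-locally persistently exciting if every $\U\in\Obs$ has neighbors $\U_1,\dots,\U_d\in\Obs$ within distance $\epsilon$ such that the vectors $\U_k-\U$ are linearly independent.
\end{Definition}

Theorem 1 of \cite{pelckmans} asserts that these two conditions imply
\begin{equation}\label{eq.claim}
a_T\tp a_0\ \ge\ g(\epsilon).
\end{equation}
To state what they do imply, fix $\U_*\in\Obs$ with $a_0\tp\U_*=z_*$.

\begin{Definition}[Local Information Matrix]
A \emph{local difference} is a vector $v=\U-\U_*$ with $\U\in\Obs$ and $0<\|v\|\le\epsilon$. A \emph{local information matrix} is a finite sum
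\[
R=\sum_k\lambda_k v_kv_k\tp
\]
with local differences $v_k$ and weights $\lambda_k\ge0$.
\end{Definition}

Local PE at $\U_*$ says exactly that some such $R$ is positive definite. In that case $a_0\tp v\ne0$ for some local difference $v$, so $y$ is nonconstant by (C).

\begin{Theorem}[Almost Consistency]\label{thm}
Fix $\epsilon>0$, and let $f_0$ be $(L_0,g)$-Lipschitz on $Z$. Then $a_T\tp a_0>0$, and every local information matrix $R$ satisfies
\begin{equation}\label{eq.main}
(a_T\tp a_0)\,(a_T\tp Ra_0)\ \ge\ g(\epsilon)\,a_0\tp Ra_0 .
\end{equation}
In particular, if $Ra_0=a_0$ for some such $R$, then
\begin{equation}\label{eq.sqrt}
a_T\tp a_0\ \ge\ \sqrt{g(\epsilon)}\ \ge\ g(\epsilon).
\end{equation}
\end{Theorem}

Since $0<a_T\tp a_0\le1$, the theorem gives $a_T\tp Ra_0\ge g(\epsilon)\,a_0\tp Ra_0$. The claim (\ref{eq.claim}) is this inequality with the identity matrix in place of $R$. It is thus always true in an inner product supplied by the data, though not always in the Euclidean one.

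\begin{proof}
By monotonicity and (A), $L_0a_0\in K$. As $w_T$ is the shortest vector of the convex set $K$, we have $w_T\tp(L_0a_0-w_T)\ge0$, that is,
\begin{equation}\label{eq.opt}
L_0\,a_T\tp a_0\ \ge\ \hat L\ >\ 0 .
\end{equation}
Let $v=\U-\U_*$ be a local difference, so that $|a_0\tp v|\le\epsilon$. If $a_0\tp v>0$, monotonicity and (C) give $y(\U)-y(\U_*)\ge g(\epsilon)L_0\,a_0\tp v>0$, and then (\ref{eq.con}) gives $w_T\tp v\ge g(\epsilon)L_0\,a_0\tp v$. If $a_0\tp v<0$, the same holds with the inequalities reversed. Multiplying by $a_0\tp v$ yields
\[
\hat L\;a_T\tp vv\tp a_0\ \ge\ g(\epsilon)L_0\;a_0\tp vv\tp a_0 ,
\]
which is also true when $a_0\tp v=0$. Summing with the weights $\lambda_k$ gives $\hat L\,a_T\tp Ra_0\ge g(\epsilon)L_0\,a_0\tp Ra_0\ge0$. Now bound $\hat L$ by (\ref{eq.opt}).
\end{proof}

\subsection{Consequences for the Original Bound}

Both corollaries keep the hypotheses of Theorem \ref{thm}, and from here on $\gamma=g(\epsilon)$.

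\begin{Corollary}[Sufficient Excitation]\label{cor.suff}
Each of the following conditions implies (\ref{eq.sqrt}), and hence (\ref{eq.claim}).
\begin{itemize}
\item[(a)] $a_0=\sum_k\alpha_kx_k$ with all $\alpha_k\ge0$, where each $x_k$ is a local difference up to sign and $a_0\tp x_k>0$.
\item[(b)] The identity is a local information matrix. This holds, for instance, if $d$ local differences are mutually orthogonal.
\item[(c)] Every line through the origin makes an angle of at most $45^\circ$ with some local difference.
\end{itemize}
\end{Corollary}

Condition (a) is the one used tacitly in \cite{pelckmans}; see Section 3.1. Conditions (b) and (c) involve only the regressors. Imposed at every point of $\Obs$, either one can replace Definition \ref{def.pe}, and the original theorem then holds word for word. Local PE itself is (c) with `less than $90^\circ$' in place of `at most $45^\circ$'. Condition (b) says that the local differences contain a scalable frame in the sense of \cite{frames}.

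\begin{proof}
For (a), take $\lambda_k=\alpha_k/(a_0\tp x_k)$, so that $Ra_0=a_0$. For (b), take $R=I$.

For (c), put $h=(a_T\tp a_0)a_T-\gamma a_0$. We must show that $h\tp a_0\ge0$. The vectors $p_\pm=\|h\|a_0\pm h$ are orthogonal, and (\ref{eq.main}) with $R=vv\tp$ gives
\[
(p_+\tp v)^2-(p_-\tp v)^2=4\|h\|\,(h\tp v)(v\tp a_0)\ge0
\]
for every local difference $v$. If $h\tp a_0<0$, then $\|p_-\|>\|p_+\|$. A local difference within $45^\circ$ of the line through $p_-$ then satisfies
\[
(p_-\tp v)^2\ge\tfrac12\|p_-\|^2\|v\|^2>\tfrac12\|p_+\|^2\|v\|^2\ge(p_+\tp v)^2,
\]
a contradiction.
\end{proof}

Without any such condition, the loss is governed by the angle through which $R$ turns $a_0$.

\begin{Corollary}[Arbitrary Excitation]\label{cor.gen}
Let $R$ be a local information matrix with $Ra_0\ne0$. Let $\phi,\theta\in[0,\pi/2)$ be the angles which $Ra_0$ and $a_T$, respectively, make with $a_0$. Then
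\begin{equation}\label{eq.angle}
2\theta\ \le\ \phi+\arccos\big((2\gamma-1)\cos\phi\big).
\end{equation}
If $R$ is positive definite with condition number $\kappa$, then
\begin{equation}\label{eq.kappa}
a_T\tp a_0\ \ge\ \frac{2\sqrt\kappa}{1+\kappa}\;g(\epsilon).
\end{equation}
\end{Corollary}

Local PE supplies a positive definite $R$, so both bounds apply under exactly the hypotheses of \cite{pelckmans}.

\begin{proof}
With $x=Ra_0/\|Ra_0\|$, inequality (\ref{eq.main}) reads
\begin{equation}\label{eq.x}
(a_T\tp x)\cos\theta\ \ge\ \gamma\cos\phi .
\end{equation}
The unit vector $r=2(\cos\theta)a_T-a_0$ makes the angle $2\theta$ with $a_0$, and $r\tp x\ge(2\gamma-1)\cos\phi$ by (\ref{eq.x}). The triangle inequality for the angles between $a_0$, $x$ and $r$ gives (\ref{eq.angle}).

Next, (\ref{eq.x}) implies $\cos\theta\ge\gamma\cos\phi$. It remains to see that $\cos\phi\ge2\sqrt\kappa/(1+\kappa)$. This is a form of Kantorovich's inequality, and we recall the usual argument. If $m$ and $M$ are the extreme eigenvalues of $R$, then $(MI-R)(R-mI)$ is positive semidefinite, so
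\[
(M+m)\,a_0\tp Ra_0\ge\|Ra_0\|^2+Mm\ge2\sqrt{Mm}\,\|Ra_0\| .
\]
Divide by $(M+m)\|Ra_0\|$.
\end{proof}

\section{Counterexamples and Sharpness}

This section shows why the statement had to change. In each example $\Obs$ consists of $d+1$ affinely independent points at mutual distances at most $\epsilon$, so it is $\epsilon$-locally PE.\footnote{We use functions $g$ that are constant on $(0,\infty)$. Since $Z$ is finite, they can be replaced by continuous, strictly decreasing ones at the cost of an arbitrarily small change in $g(\epsilon)$.}

\subsection{A Linear Example}

\begin{Proposition}[Failure of the Original Bound]
Definitions \ref{def.lip} and \ref{def.pe} do not imply (\ref{eq.claim}), even for a linear system of order two.
\end{Proposition}

\begin{proof}
Let $f_0(z)=z$, $L_0=1$, $g\equiv1$, $\epsilon=9$ and $a_0=(1,-1)\tp/\sqrt2$. The input $0,1,4,9$ gives the regressors $(1,0)\tp$, $(4,1)\tp$, $(9,4)\tp$, with outputs $1/\sqrt2$, $3/\sqrt2$, $5/\sqrt2$. The constraints (\ref{eq.con}) are
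\[
3w_1+w_2\ge\sqrt2,\qquad 5w_1+3w_2\ge\sqrt2,
\]
and their sum. The shortest solution of the first is $\frac{\sqrt2}{10}(3,1)\tp$. It satisfies the second, so it equals $w_T$. Hence $a_T\tp a_0=1/\sqrt5<1=g(\epsilon)$.
\end{proof}

The failure does not depend on conventions. There are no tied outputs, and the unnormalized estimate fails too, since $w_T\tp a_0=1/5$. Scaling the input leaves $w_T$ unchanged, so any $\epsilon>0$ can be used.

The example also exposes the gap in \cite{pelckmans}. That proof writes $a_0=\sum_k\alpha_kx_k$ in a basis of local differences, oriented so that $a_0\tp x_k\ge0$. It bounds each $a_T\tp x_k$ from below and adds these bounds with the weights $\alpha_k$. This step needs $\alpha_k\ge0$, which linear independence does not provide. Here, with $\U_*=(4,1)\tp$,
\[
\sqrt2\,a_0=2\,(3,1)\tp-(5,3)\tp .
\]
When the weights are nonnegative, Corollary \ref{cor.suff}(a) applies and improves the conclusion.\footnote{The proof in \cite{pelckmans} also admits terms with $a_0\tp x_k=0$, for which it takes $a_T\tp x_k\ge0$ for granted. Terms with both properties may be admitted in (a) as well. They satisfy $h\tp x_k\ge0$, with $h$ as in the proof of Corollary \ref{cor.suff}, while the other terms sum to a vector $Ra_0$ with $h\tp Ra_0\ge0$.}

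\subsection{Two Indistinguishable Systems}

The fault lies with the hypotheses and not with MINLIP.

\begin{Proposition}[No Estimator Attains the Original Bound]
Let $\epsilon>0$ and $0<s<1$. There are a periodic input and two systems $(f_\pm,a_\pm)$ of order three which produce the same output at all times and satisfy Definitions \ref{def.lip} and \ref{def.pe} with $g(\epsilon)=1-s$, while
\[
\min(a\tp a_+,\,a\tp a_-)\le s\quad\text{whenever }\|a\|\le1 .
\]
\end{Proposition}

\begin{proof}
Let $u_t=\frac\epsilon4\big(\cos(\pi t/2)+\eta(-1)^t\big)$ with $0<\eta\le1/3$. The regressors take the four values
\[
\tfrac\epsilon4(\pm p+\eta r),\qquad \tfrac\epsilon4(\pm q-\eta r),
\]
where $p=(1,0,-1)\tp$, $q=(0,1,0)\tp$ and $r=(1,-1,1)\tp$. These points have norm at most $\epsilon/2$. They are affinely independent because $p,q,r$ are linearly independent.

The vectors $b=(1,1,-1)\tp/\sqrt3$ and $n=(1,0,1)\tp/\sqrt2$ are orthonormal. Put $a_\pm=sb\pm\sqrt{1-s^2}\,n$. As $\eta\to0$, the numbers $a_+\tp\U$ and $a_-\tp\U$ have a common limit for each of the four regressors, because $n$ is orthogonal to $p$ and $q$. The four limits are distinct, being $s\epsilon/(4\sqrt3)$ times $\pm2$ and $\pm1$.

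Let $f_+$ be the identity. For small $\eta$, let $f_-$ be the piecewise linear interpolant of the four points $(a_-\tp\U,a_+\tp\U)$, continued linearly at both ends. The two systems then have equal outputs. The three slopes of $f_-$ tend to $1$, so for small $\eta$ they are positive and the least is at least $1-s$ times the greatest. Hence each $f_\pm$ satisfies Definition \ref{def.lip}, with $L_0$ its greatest slope, $z_*$ an endpoint of a steepest piece, and $g=1-s$ on $(0,\infty)$. Finally, $a\tp a_++a\tp a_-=2s\,a\tp b\le2s$.
\end{proof}

\subsection{Sharpness}

Here $\Obs$ is allowed to be an arbitrary set of regressors, as in the proof of Theorem \ref{thm}. Write $e(\psi)=(\cos\psi,\sin\psi)\tp$. Take $0<\gamma\le1$ and distinct $\theta,\psi\in[0,\pi/2)$ with
\begin{equation}\label{eq.fam}
\cos\theta\,\cos(\theta-\psi)\ \ge\ \gamma\cos\psi .
\end{equation}
Let $a_0=e(0)$, $f_0(z)=\max(z,\gamma z)$ and
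\[
\Obs=\{-\tfrac\epsilon2e(\psi),\ 0,\ \tfrac\epsilon2e(\theta)\}.
\]
Definition \ref{def.lip} holds with $L_0=1$, $\U_*=0$ and $g=\gamma$ on $(0,\infty)$. The constraints are $w\tp e(\theta)\ge\cos\theta$, $w\tp e(\psi)\ge\gamma\cos\psi$, and their sum. The shortest solution of the first is $(\cos\theta)\,e(\theta)$, and it satisfies the second by (\ref{eq.fam}). Thus $a_T=e(\theta)$. Two choices of the parameters are of interest.

(i) Let $\gamma<1$ and $\psi=\phi\in[0,\pi/2)$, and define $\theta$ by equality in (\ref{eq.angle}). Then $\phi<\theta<\pi/2$, and (\ref{eq.fam}) is an equality because $2\cos\theta\cos(\theta-\phi)=\cos(2\theta-\phi)+\cos\phi$. So (\ref{eq.angle}) is attained, with $R=e(\phi)e(\phi)\tp$. For $\phi=0$ we get $Ra_0=a_0$ and $a_T\tp a_0=\sqrt\gamma$, so (\ref{eq.sqrt}) cannot be improved in Theorem \ref{thm}.

(ii) Let $\gamma=1$, $0<\theta<\pi/4$ and $\psi=\pi/2-\theta$. The left side of (\ref{eq.fam}) exceeds the right by $\sin\theta\sin(\psi-\theta)>0$. Every line through the origin is within $\pi/4+\theta$ of a local difference, and yet $a_T\tp a_0=\cos\theta<g(\epsilon)$. So no angle larger than $45^\circ$ can be allowed in Corollary \ref{cor.suff}(c), even for the weaker conclusion (\ref{eq.claim}).

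\section{DISCUSSION}

Almost consistency of MINLIP rests on one inequality, obtained by multiplying each local constraint by the true increment $a_0\tp v$ and summing. Local PE makes the resulting matrix invertible but does not control its conditioning, and this is why the bound of \cite{pelckmans} can fail. Once the local differences point in enough directions, that bound holds with $\sqrt{g(\epsilon)}$ in place of $g(\epsilon)$. The proof uses the feasibility of the true system, which noise destroys. We do not address the noisy case raised in \cite{pelckmans}.

\begin{thebibliography}{10}

\bibitem{bai}
E.W. Bai and J. Reyland.
Towards identification of Wiener systems with the least amount of a priori information on the nonlinearity.
{\em Automatica}, 44(4):910--919, 2008.

\bibitem{billings}
S.A. Billings and S.Y. Fakhouri.
Identification of a class of nonlinear systems using correlation analysis.
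{\em Proceedings of the IEE}, 125:691--697, 1978.

\bibitem{dai}
L. Dai and K. Pelckmans (with E.W. Bai, continuing \cite{pdb}).
Identifiability and convergence analysis of the MINLIP estimator.
{\em Automatica}, 51:104--110, 2015.

\bibitem{greblicki}
W. Greblicki and M. Pawlak.
{\em Nonparametric System Identification}.
Cambridge University Press, 2008.

\bibitem{frames}
G. Kutyniok, K.A. Okoudjou, F. Philipp, and E.K. Tuley.
Scalable frames. arXiv:1204.1880, 2012.

\bibitem{pelckmans}
K. Pelckmans.
MINLIP for the identification of monotone Wiener systems.
arXiv:1006.4832, 2010.

\bibitem{pdb}
K. Pelckmans, L. Dai, and E.W. Bai.
On the convergence analysis of the MINLIP estimator.
In {\em Proceedings of the 16th IFAC Symposium on System Identification}, pages 482--487, 2012.

\bibitem{vanbelle}
V. Van Belle, K. Pelckmans, J.A.K. Suykens, and S. Van Huffel.
Learning transformation models for ranking and survival analysis.
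{\em Journal of Machine Learning Research}, 12:819--862, 2011.

\bibitem{wigren}
T. Wigren.
Convergence analysis of recursive identification algorithms based on the nonlinear Wiener model.
{\em IEEE Transactions on Automatic Control}, 39(11):2191--2206, 1994.

\bibitem{zhang}
Q. Zhang, A. Iouditski, and L. Ljung.
Identification of Wiener system with monotonous nonlinearity.
In {\em Proceedings of the IFAC Symposium on System Identification}, pages 166--171, 2006.

\end{thebibliography}
\end{document}
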